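# Slow Convergence of Adaptive Steepest Descent on a Two-Cluster Spectrum with Random Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive steepest descent (ASD) method of Zhou, Gao and Dai was designed to be fast on quadratics whose eigenvalues form two clusters. We construct such quadratics, of dimension $4K$ and condition number about $K$, on which it is typically slow. For a Gaussian right-hand side and a zero initial guess, with probability at least $1-2/K$, the method needs $\Omega(K/\log^2K)$ iterations in exact arithmetic to reduce the gradient norm by a factor of four. The conjugate gradient method needs at most four iterations. In terms of the threshold $\kappa$ and the shortening parameter $\delta$, the result holds if $\delta\geqslant1/3$ and $1/2<\kappa<1/(1+\delta)$, which includes the recommended tuning, or if $\kappa<1/(2+\delta)$. In these ranges the known $O(K)$ bound is therefore optimal up to logarithms, even for random data. For the other thresholds below $1/(1+\delta)$, including $\kappa=1/2$, we prove the weaker bound $\Omega(K^{1/3})$.

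**Keywords:** gradient method; adaptive step-size; lower bound; clustered eigenvalues; random right-hand side; expanding map.

## 1 Introduction

Let $A\in R^{n\times n}$ be symmetric positive definite, and let $x^*$ solve

$$\min f(x)=\tfrac12x^TAx-b^Tx. \tag{1}$$

A gradient method generates $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=Ax_k-b$. The steepest descent (SD) and minimal gradient (MG) methods take

$$\alpha_k^{SD}=\frac{g_k^Tg_k}{g_k^TAg_k},\qquad \alpha_k^{MG}=\frac{g_k^TAg_k}{g_k^TA^2g_k}.$$

Both settle into a zigzag between the extreme eigenvectors [1, 9]. To break this pattern, Zhou, Gao and Dai [13] introduced the ASD method,

$$\alpha_k=\begin{cases}\alpha_k^{MG},&\text{if }\alpha_k^{MG}/\alpha_k^{SD}>\kappa,\\ \alpha_k^{SD}-\delta\alpha_k^{MG},&\text{otherwise,}\end{cases} \tag{2}$$

with $\kappa,\delta\in(0,1)$. We call the two alternatives the *MG step* and the *large step*. The experiments in [13] mostly use $\kappa=\delta=0.5$, and lead to the advice that $\kappa$ be taken a little above $0.5$.

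By Theorem 3.1 of [13], ASD reduces $\|x_k-x^*\|_A$ by a factor $\theta$ within $O(\mathrm{cond}(A)\log(1/\theta))$ iterations. This is the same order as for SD, whereas the observed performance is much better. The heuristic offered in [13] is that the method should imitate superlinear convergence when $A$ has two clusters of eigenvalues. One may thus hope for a far stronger theorem for two clusters and typical starting points.

Earlier lower bounds for related methods come from periodic orbits. For SD, the attracting two-cycles are described in [1, 9], and Yu [12] studies the resulting average rate. For the Barzilai-Borwein (BB) method, Li and Sun [8] gave an exceptional starting point with the SD rate, and Yang and Yuan [11] proved that this rate is the asymptotic worst case. Li, Jiang and Hong [7] used an attracting seven-cycle to show that BB is only linearly convergent on an open set. The faster gradient methods, however, usually appear to behave chaotically [10]. We know of no earlier lower bound for ASD that applies to most starting points.

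In this paper we show that the stronger theorem fails for the two parameter ranges given in the abstract. On a matrix with one small eigenvalue and one narrow cluster, and with a Gaussian initial gradient, the iteration count of ASD is with high probability linear in the condition number, up to a factor $\log^2\mathrm{cond}(A)$. The proof does not use an attracting cycle. It shows that the switching rule keeps restoring the spread of the gradient inside the cluster, and this spread limits the large steps.

We borrow from Akaike [1] the description of the gradient by a distribution on the spectrum. The fact that an interior eigenvalue destabilizes unbalanced two-cycles can be found in [9]. The counting argument of Section 4 adapts the growth lemmas of expanding and hyperbolic dynamics [2, 6].

Section 2 constructs the problem and derives the basic recurrences. Section 3 states the lower bounds and gives the deterministic part of the analysis. Section 4 supplies the probability estimate, and Section 5 discusses what remains open.

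## 2 Derivation of the slow example

Let $K$ be a large integer, and let $\varepsilon>0$ be small with $K\varepsilon^3\geqslant1$. Put $\tau=K^{-4}$ and $\zeta_i=\tau\cos\frac{(2i-1)\pi}{2K}$ for $1\leqslant i\leqslant K$. With four blocks of order $K$, define

$$A=\mathrm{diag}\big(K^{-1}I,\ (1-\varepsilon)I,\ (1+\varepsilon)I,\ I+\varepsilon\,\mathrm{diag}(\zeta_i)\big). \tag{3}$$

Then $\mathrm{cond}(A)=(1+\varepsilon)K$. The quartic with value $1$ at $0$ and zeros $K^{-1},1,1\pm\varepsilon$ is at most $K^{-3}$ in modulus on the spectrum. Hence the conjugate gradient method achieves $\|g_4\|_2\leqslant K^{-2}\|g_0\|_2$.

Split a gradient into blocks, $g=(y,y^-,y^+,v)$, and set $p_\pm=(1\pm\varepsilon)\|y^\pm\|_2^2$ and $p_i=(1+\varepsilon\zeta_i)v_i^2$. Its *state* $(u,w,q)$ is defined by

$$X=e^u=\frac{p_++p_-+\sum p_i}{\|y\|_2^2},\qquad e^{2w}=\frac{p_+}{p_-},\qquad q_i=\frac{p_i}{\sqrt{p_+p_-}}.$$

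We also write $h=\sum q_i$ and $S=2\cosh w+h$. Thus $u$ compares the two clusters, $w$ compares the two ends of the upper cluster, and $h$ is the weight of its middle. Let

$$\langle\phi\rangle=\Big(e^w\phi(1)+e^{-w}\phi(-1)+\sum q_i\phi(\zeta_i)\Big)\Big/S,\qquad \lambda=1+\varepsilon\zeta.$$

With a prime denoting the result of a step of size $\alpha$, we have

$$\alpha^{SD}=\frac{1+X\langle1/\lambda\rangle}{X+K^{-1}},\qquad \alpha^{MG}=\frac{X+K^{-1}}{X\langle\lambda\rangle+K^{-2}},\qquad X'=\frac{X\langle(1-\alpha\lambda)^2\rangle}{(1-\alpha/K)^2}. \tag{4}$$

We assume throughout that $\kappa<1/(1+\delta)$. Equivalently, $X_*=e^{u_*}=\kappa/(1-\kappa)$ satisfies $\delta X_*<1$. We work in the region

$$\mathcal D=\{S\leqslant B,\ |u|\leqslant U\},$$

where $B$ and $U$ are fixed in Section 3.

*Convention on constants.* Positive constants written $c_0,C_0$ depend only on $\kappa$ and $\delta$. Constants written $c,C$, and those in $O(\cdot)$, may also depend on $B$ and $U$. All may change from line to line, and none depends on $K$ or $\varepsilon$. We take $\varepsilon$ small in terms of all of them.

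Group the iterations into *rounds*. A round that begins with a large step consists of that step alone and has type L. A round that begins with an MG step consists of three steps and has type M. Call a round *quiet* if it begins with $h\leqslant\varepsilon^2$. Define the *root* $t$ of an MG step by $1/\alpha^{MG}=1+\varepsilon t$, and put

$$F(u)=-u+2\log(1-\delta e^u),\qquad \Lambda(u)=-F'(u)=\frac{1+\delta e^u}{1-\delta e^u}.$$

**Lemma 2.1** *Consider a round that begins in $\mathcal D$, and let primes refer to its end. Its step-sizes are $O(\varepsilon^{-2})$, and at its beginning*

$$\alpha^{MG}/\alpha^{SD}=X/(1+X)+O(\varepsilon). \tag{5}$$

(a) *An L-round has $u\leqslant u_*+O(\varepsilon)$ and*

$$u'=F(u)+O(\varepsilon),\quad w'=w+2\varepsilon\Big(1+\frac X{1-\delta X}\Big)+O(\varepsilon^2),\quad q_i'=E_iq_i,\quad E_i=1+O(\varepsilon^2). \tag{6}$$

(b) *An M-round has $u\geqslant u_*-O(\varepsilon)$. It consists of an MG step, a large step and an MG step. Its roots $t_1,t_2$ satisfy $1-t_a^2\geqslant c$, and*

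$$\begin{gathered}u'=-u+G_1(w,h)+O(\varepsilon),\quad w'=w+G_2(w,h)+O(\varepsilon),\quad t_a=T_a(w,h)+O(\varepsilon),\\ q_i'=E_i(\zeta_i-t_1)^2(\zeta_i-t_2)^2q_i,\qquad E_i=\frac{1+O(\varepsilon^2)}{(1-t_1^2)(1-t_2^2)}.\end{gathered} \tag{7}$$

*Here $G_a,T_a$ are fixed functions, analytic near $\{w\in R,\ h\geqslant0\}$, and $G_a(w,0)=0$. If the round is quiet, then*

$$w'=w-2\varepsilon+O(\varepsilon^2),\quad t_1=\tanh w+O(\varepsilon^2),\quad t_2=-\tanh(w-2\varepsilon)+O(\varepsilon^2). \tag{8}$$

(c) *With the kinds of steps held fixed, (5)–(7) hold with holomorphic error terms on a complex ball of radius $c$ about the initial state, in the norm $|u|+|w|+\|q\|_1$.*

**Proof:** Relation (5) and the restrictions on $u$ follow from (4). For a large step put $\beta=\alpha/(\alpha-1)$. Then $\alpha\lambda-1=(\alpha-1)(1+\varepsilon\beta\zeta)$, so

$$e^{w'}=e^w\frac{1+\varepsilon\beta}{1-\varepsilon\beta},\qquad q_i'=q_i\frac{(1+\varepsilon\beta\zeta_i)^2}{1-\varepsilon^2\beta^2}. \tag{9}$$

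In an L-round, $\alpha-1=1/X-\delta+O(\varepsilon)\geqslant c_0$. This gives (a).

For an MG step with $X\geqslant c$, (4) gives $t=\langle\zeta\rangle+O(1/(\varepsilon K))=2S^{-1}\sinh w+O(\varepsilon^2)$. Since $1-\alpha\lambda=\alpha\varepsilon(t-\zeta)$,

$$e^{w'}=e^w\frac{1-t}{1+t},\qquad q_i'=q_i\frac{(\zeta_i-t)^2}{1-t^2},\qquad X'=\varepsilon^2XV(w,h)(1+O(\varepsilon)),$$

where $V(w,h)=(4+2h\cosh w)/S^2$ and $1-t^2\geqslant V-O(\varepsilon^2)\geqslant c$. Up to errors $O(\varepsilon^2)$, the step therefore acts by

$$e^{w'}=\frac{2+he^w}{2e^w+h},\qquad h'=\frac{4h\sinh^2w}{4+4h\cosh w+h^2},\qquad S'=S-h-h'. \tag{10}$$

After the first step of an M-round, the value $X_1$ of $X$ is of exact order $\varepsilon^2$. By (4) and $K\varepsilon^3\geqslant1$, the ratio in (2) is then $O(\varepsilon^2)$. So the second step is large, with $\alpha=(1+O(\varepsilon))/X_1$ and $\beta=1+O(\varepsilon^2)$. It produces $X_2=(1+O(\varepsilon))/X_1$. The ratio is now $1+O(\varepsilon)$, so the third step is an MG step.

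Composing the three steps gives (7). The functions $G_2,T_1,T_2$ come from applying (10) twice, and $G_1$ is the change in $\log V$ under (10). When $h=0$, (10) reads $w'=-w$ and preserves $V$. This gives $G_a(w,0)=0$, and together with (9) it gives (8).

For (c), each step is rational in $X,e^w,q$. Every denominator and every argument of a logarithm above is bounded away from zero once its power of $\varepsilon$ is removed. This persists on a small complex ball, where the same estimates apply. □

**Lemma 2.2** *Consider a round that begins in $\mathcal D$.*

(a) *The round, and each of its steps, multiplies $S$ by at most $1+C_0\varepsilon$. An M-round satisfies $S'\leqslant S-h+C_0B\varepsilon$.*

(b) *An M-round with $S'\geqslant9$ satisfies $h'\geqslant\min\{2h,c\}$. Moreover, either $h'\geqslant2h$ or $S'\leqslant S-1/2$.*

**Proof:** Part (a) follows from (9), in which $\beta\leqslant C_0$, and from (10). In (b), the last identity of (10) shows that $\cosh w\geqslant4$ before both MG steps. Their roots are thus bounded away from zero, and the formula for $h'$ in (10) has relative error $O(\varepsilon^2)$. If $h\leqslant1$ before such a step, the step multiplies $h$ by at least $60/21-O(\varepsilon^2)>2$. If $h>1$, it leaves $h\geqslant c$ and lowers $S$ by at least $1-O(\varepsilon^2)$. The large step changes $h$ and $S$ by factors $1+O(\varepsilon)$. □

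These formulae suggest the mechanism. While $h$ is negligible, $w$ drifts, and the gradient starts to align with one end of the upper cluster. Full alignment would permit a very long step. But by (10) a small $h$ grows as soon as $|\sinh w|>1$, and a sizeable $h$ lowers $S$ again. We need to know that $h$ cannot have become too small beforehand. This is why the middle of the cluster contains many eigenvalues.

**Lemma 2.3** *Let $\omega_1,\dots,\omega_K$ be nonzero complex numbers whose moduli differ by a factor at most $K^6$, and put $|Q|_\omega^2=\sum|\omega_i||Q(\zeta_i)|^2$. For every complex $t$ and every complex polynomial $Q$ of degree at most $K-2$,*

$$|(\zeta-t)Q|_\omega\geqslant K^{-10}|Q|_\omega.$$

**Proof:** By Gauss-Chebyshev quadrature, the averages of $|Q|^2$ and $|(\zeta-t)Q|^2$ over the $\zeta_i$ equal their means over $\zeta=\tau\cos\vartheta$, $0\leqslant\vartheta\leqslant\pi$. Expanding $Q$ in cosines shows that $|Q|^2$ never exceeds $2K$ times its mean. The set where $|\tau\cos\vartheta-t|\leqslant\tau/(16K^2)$ has length at most $\pi/(4K)$, so it carries at most half of that mean. The ratio of the two averages is therefore at least $\tau^2/(512K^4)$. The weights cost a further factor $K^6$, and $K^{-18}/512\geqslant K^{-20}$. □

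## 3 Convergence rate analyses

**Theorem 3.1** *Suppose that one of the following holds:*

$$\text{(I)}\quad \tfrac13\leqslant\delta<1,\ \ \tfrac12<\kappa<\tfrac1{1+\delta};\qquad\qquad \text{(II)}\quad 0<\delta<1,\ \ 0<\kappa<\tfrac1{2+\delta}.$$

*Then there are $\varepsilon_0,C_*,K_0>0$, depending only on $\kappa$ and $\delta$, with the following property. Let $K\geqslant K_0$, let $A$ be given by (3) with $\varepsilon=\varepsilon_0/\log K$, and let $g_0$ be a standard Gaussian vector. With probability at least $1-2/K$, the ASD iterates satisfy*

$$\min\left\{\frac{\|g_k\|_2}{\|g_0\|_2},\ \frac{\|x_k-x^*\|_A}{\|x_0-x^*\|_A}\right\}\geqslant\frac13\exp\Big(-\frac{C_*k\log^2K}{K}\Big)\quad\text{for all }k\leqslant K/3. \tag{11}$$

The hypothesis on $g_0$ holds when $x_0=0$ and $b$ is standard Gaussian. We prove case (II) in this section and case (I) in the next.

From now on, subscripts on $u,w,q,h,S$ count rounds, and round $j$ leads from state $j$ to state $j+1$. We consider at most $K/3$ rounds. Call $(w_0,q_0)$ *admissible* if

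$$S_0\leqslant4,\qquad h_0\geqslant1/2,\qquad \max_iq_{0,i}\leqslant2K^5\min_iq_{0,i}.$$

With probability at least $1-1/K$, all four blocks of $g_0$ have squared norm in $[0.9K,1.1K]$, and $K^{-4}\leqslant v_i^2\leqslant K$ for all $i$. In that event $(w_0,q_0)$ is admissible and $|u_0|\leqslant2$. We assume these two properties below.

It suffices to keep the states in $\mathcal D$. Indeed, Lemma 2.1 then bounds every step-size by $C\varepsilon^{-2}$, and a step multiplies the block $y$ by $1-\alpha/K$. We always have $\|g\|_2\geqslant\|y\|_2$ and $\|x-x^*\|_A\geqslant\sqrt K\|y\|_2$. Since $u_0\leqslant2$, both inequalities are initially tight within a factor $3$. Hence, as long as the rounds begin in $\mathcal D$,

$$\text{the left side of (11) is at least }\tfrac13\exp\big(-Ck/(\varepsilon^2K)\big). \tag{12}$$

We record two consequences of Section 2, valid under the same proviso. First, Lemma 2.2(a) shows that over any $r$ consecutive rounds

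$$\sum_{\text{M-rounds}}h_j\leqslant B(1+C_0\varepsilon r). \tag{13}$$

Second, (6) and (7) give

$$q_{j,i}=\omega_iQ_j(\zeta_i)^2. \tag{14}$$

Here $Q_j$ is the product of the factors $\zeta-t$ over all earlier roots, and $\omega_i$ is $q_{0,i}$ times all earlier factors $E_i$. By (9), each $E_i$ depends on $i$ only through a factor $1+O(\tau)$. So the $\omega_i$ differ by a factor at most $4K^5$, and Lemma 2.3 yields

$$h_{j+1}\geqslant K^{-41}h_j. \tag{15}$$

**Lemma 3.2** *For every $B\geqslant4$, one can choose $U$ so that $S_0,\dots,S_{m-1}\leqslant B$ implies $|u_j|\leqslant U$ for all $j\leqslant m$. There are also $U_0\leqslant C_0$ and $r_0\leqslant C$ such that, for $j\leqslant m$, we have $|u_j|\leqslant U_0+1$ whenever the preceding $r_0$ rounds are quiet.*

**Proof:** For very negative $u$ we have $0<F(u)\leqslant|u|-2\delta e^u$. So we can choose $U_0\geqslant|u_*|+2$, depending only on $\kappa,\delta$, such that in every L-round

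$$|F(u)|\leqslant\max\{|u|-2\delta e^u,\ U_0-1\}.$$

Put $e_j=|G_1(w_j,h_j)|$ for an M-round and $e_j=0$ for an L-round. Then

$$\max\{|u_{j+1}|,U_0\}\leqslant\max\{|u_j|,U_0\}+e_j+O(\varepsilon). \tag{16}$$

By (13) and $G_1(w,0)=0$, there is a constant $C_1$, depending on $B$ but not on $U$, such that $e_j\leqslant C_1$ and $\sum e_j\leqslant C_1(1+\varepsilon r)$ over $r$ consecutive rounds. Set $U=U_0+3C_1+2$ and use induction on $j$.

Suppose $|u_j|>U_0$. Let $s,\dots,j$ be the longest run of indices ending at $j$ on which $|u|>U_0$, and put $r=j-s$. By (16), $|u_s|\leqslant U_0+C_1+1$. Within the run, an L-round lowers $|u|$ by at least $2\delta e^{-U}-O(\varepsilon)$. An M-round can be followed by another one only if its $e$ is at least $1$. Hence at least $(r-1-\sum e)/2$ of the $r$ rounds have type L, and

$$|u_j|\leqslant|u_s|+\sum e+O(\varepsilon r)-\delta e^{-U}\Big(r-1-\sum e\Big)\leqslant U-\tfrac12\delta e^{-U}r.$$

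This closes the induction and shows that $r\leqslant C$. The last assertion now follows from (16), because $e_j=O(\varepsilon^2)$ in quiet rounds. □

This already gives a polynomial bound for every threshold under consideration.

**Theorem 3.3** *Let $0<\delta<1$ and $0<\kappa<1/(1+\delta)$. Take $\varepsilon=K^{-1/3}$ in (3), with $K$ large, and let $g_0$ be standard Gaussian. With probability at least $1-1/K$, the left side of (11) is at least $\frac13\exp(-CkK^{-1/3})$ for all $k\leqslant K^{1/3}$, where $C$ depends only on $\kappa$ and $\delta$.*

**Proof:** Take $B=4e^{C_0}$, with $C_0$ from Lemma 2.2(a). By that lemma and Lemma 3.2, the states $j\leqslant1/\varepsilon$ lie in $\mathcal D$. Apply (12). □

To go beyond $1/\varepsilon$ rounds, we show that $w$ drifts steadily during quiet periods.

**Lemma 3.4** *Assume* (I) *or* (II)*, and suppose that the states up to the rounds considered lie in $\mathcal D$.*

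(a) *Under* (I)*, any $r$ consecutive rounds include at least $r/3-C$ L-rounds. Under* (II)*, no two L-rounds are consecutive.*

(b) *In a run of consecutive quiet rounds, at most $C_0l/\varepsilon+C$ begin with $w$ in a given interval of length $l$.*

**Proof:** Under (I) we have $u_*>0$. By (7), rounds $j$ and $j+1$ can both have type M only if $e_j\geqslant u_*$. This happens at most $C(1+\varepsilon r)$ times in $r$ rounds, which gives (a). It never happens in a quiet run, so there the M-rounds outnumber the L-rounds by at most one. By (6), (8) and Lemma 3.2, any $r$ consecutive quiet rounds therefore increase $w$ by at least

$$2\varepsilon e^{-U_0-1}\Big(\frac{r-1}2-r_0\Big)-2\varepsilon-O(\varepsilon^2r)\geqslant c_0\varepsilon r-C\varepsilon.$$

Under (II), the decreasing function $F$ has its fixed point $u^\circ=-\log(1+\delta)$ in $(u_*,0)$. An L-round thus has $u^\circ\leqslant F(u)\leqslant|u|-2\delta e^{-U}$. So it is followed by an M-round, and it lowers $|u|$ by at least $c$. An M-round raises $|u|$ by at most $e_j+O(\varepsilon)$. Hence $r$ consecutive rounds include at most $C(1+\varepsilon r)$ L-rounds. By (6) and (8), any $r$ consecutive quiet rounds decrease $w$ by at least $\varepsilon r-C\varepsilon$.

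In either case (b) follows. □

Define $u^\flat$ by $F(u^\flat)=u_*+1$, and put $\Lambda_0=\Lambda(u^\flat)>1$. Fix $\nu\in(0,1/8]$ so small that

$$H(\nu):=-\nu\log\nu-(1-\nu)\log(1-\nu)\leqslant\tfrac14\log\Lambda_0. \tag{17}$$

These constants depend only on $\kappa$ and $\delta$. Let $\ell=\lceil1/\varepsilon\rceil$. The types of successive rounds form a word in the letters L and M. We call a word *regular* if every $\ell$ consecutive letters include at least $\nu\ell$ letters M.

**Lemma 3.5** *Assume* (I) *or* (II)*. There is a $B$, depending only on $\kappa$ and $\delta$, such that the following holds for $\varepsilon=\varepsilon_0/\log K$ with $\varepsilon_0$ small and $K$ large. If the first $m\leqslant K/3$ rounds form a regular word, then the states $0,\dots,m$ lie in $\mathcal D$.*

**Proof:** By Lemma 3.2 it suffices to bound $S$. Suppose the bound fails. Prefixes of regular words are regular, so we may assume that $m$ is the first index with $S_m>B$. Put $B'=Be^{-3C_0}$, with $C_0$ from Lemma 2.2(a), and take $B$ so large that $B'\geqslant9$. That lemma and $S_0\leqslant4$ give $m>2\ell$ and $S_j\geqslant B'$ for $m-2\ell\leqslant j\leqslant m$. We first show that

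$$h_j\leqslant\varepsilon^2\qquad\text{for }m-2\ell\leqslant j\leqslant m-\ell. \tag{18}$$

Suppose $h_j>\varepsilon^2$ for such a $j$, and consider rounds $j,\dots,m-1$. Their L-rounds together change $h$ by a factor $1+O(\varepsilon)$, and Lemma 2.2(b) applies to their M-rounds. So $\varepsilon^2/2\leqslant h\leqslant2B$ throughout, and at most $C\log(1/\varepsilon)$ successive M-rounds can all double $h$. Any other M-round lowers $S$ by $1/2$. There are at most $C$ of these, because the increases of $S$ total at most $C$. We obtain at most $C\log(1/\varepsilon)<\nu\ell$ M-rounds, contrary to regularity. This proves (18).

Since $h_0\geqslant1/2$, there is a last index $s<m-2\ell$ with $h_s>\varepsilon^2$. Rounds $s+1,\dots,m-\ell-1$ are quiet. As $|w|\leqslant\log B$, Lemma 3.4(b) shows that there are at most $C/\varepsilon$ of them. By (7) and (8), a quiet M-round with $|w|\geqslant10\varepsilon$ has $|\zeta_i-t_a|\geqslant\frac12\tanh|w|$ and $E_i=(1+O(\varepsilon))\cosh^4w$. Hence it satisfies

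$$h'\geqslant\tfrac1{20}h\sinh^4w. \tag{19}$$

We add up the possible decreases of $\log h$ in rounds $s,\dots,m-\ell-1$, counting rounds by Lemma 3.4(b).

- The L-rounds contribute $O(\varepsilon)$ in total.
- Round $s$ and the rounds with $|w|<10\varepsilon$ number at most $C$. By (15), they contribute at most $C\log K$.
- For each integer $0\leqslant a\leqslant\log_2(1/\varepsilon)$, at most $C_02^{-a}/\varepsilon+C$ of the remaining M-rounds have $2^{-a}\leqslant|w|<2^{1-a}$. By (19), each contributes at most $3(1+a)$.
- The quiet M-rounds with $|w|\geqslant2$ do not decrease $h$.

The total is at most $C_0/\varepsilon+C\log K+C\log^2(1/\varepsilon)$. For small $\varepsilon_0$ and large $K$, this is at most $C_2/\varepsilon$, where $C_2$ does not depend on $B$.

On the other hand, rounds $m-2\ell,\dots,m-\ell-1$ include at least $\nu\ell$ M-rounds. Each has $2\cosh w\geqslant B'-1$, so for large $B'$ it multiplies $h$ by at least $B'$, by (19). Choose $B$ so that also $\nu\log B'>C_2$. Then $h_{m-\ell}>h_s>\varepsilon^2$, which contradicts (18). □

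**Proof of Theorem 3.1 in case (II):** If the first $m$ rounds form a regular word, then states $0,\dots,m$ lie in $\mathcal D$ by Lemma 3.5. By Lemma 3.4(a), the first $m+1$ rounds then contain no two consecutive L-rounds, so they also form a regular word. By induction the states remain in $\mathcal D$ for $\lfloor K/3\rfloor$ rounds, and (12) gives (11). □

## 4 Random starting points

In case (I), the fixed point of $F$ lies below the threshold, and an orbit passing near it has many consecutive L-rounds. We must show that this is unlikely. The map $F$ is expanding, so the main task is to show that the variables $w$ and $q$ do not destroy the expansion.

Assume (I), take $B,U,\varepsilon$ as in Lemma 3.5, and fix an admissible $(w_0,q_0)$. Consider an orbit whose first $m\leqslant K/3$ rounds form a regular word. Put $\Lambda_j=\Lambda(u_j)$ for an L-round and $\Lambda_j=1$ for an M-round. By Lemma 3.4(a), there is a constant $\gamma>0$ such that any $r$ consecutive $\Lambda_j$ have product at least $ce^{3\gamma r}$. Define $d_m=1$ and $d_j=e^\gamma d_{j+1}/\Lambda_j$. Then

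$$d_s\leqslant Ce^{-2\gamma(j-s)}d_j\qquad(s\leqslant j\leqslant m). \tag{20}$$

Given complex numbers $\tilde u_j=u_j+\Delta u_j$ for $j<m$, run the recurrences for $w$ and $q$ from $(w_0,q_0)$ with the same word, but with $\tilde u_j$ in place of $u_j$. Write the result as $(w_j+\Delta w_j,\ q_j+\Delta q_j)$, and put $D_j=|\Delta w_j|+\|\Delta q_j\|_1$.

**Lemma 4.1** *If $\rho>0$ and $\varepsilon_0$ are sufficiently small, and $|\Delta u_j|\leqslant\rho d_j$ for all $j<m$, then $D_j\leqslant C\varepsilon\rho d_j$ for all $j\leqslant m$.*

**Proof:** Let $\eta>0$ be a small constant and let $\rho\leqslant\eta^2$. Until $\eta$ is fixed below, the constants $C$ do not depend on it. We use induction on $j$, assuming only that $D_s\leqslant\rho d_s$ for $s<j$.

Let $\chi_s=1$ for an M-round and $\chi_s=0$ for an L-round. Set

$$a_s=\chi_sD_s+\varepsilon\rho d_s,\qquad Y_j=\sum_{s<j}a_s\leqslant C\rho d_j\leqslant C\rho.$$

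By Lemma 2.1(c) and Cauchy's estimate, each $O(\varepsilon)$ term in (6) and (7) has Lipschitz constant $O(\varepsilon)$. Hence the roots and the numbers $\log E_i$ of round $s$ move by at most $Ca_s$. Since $G_2(w,0)=0$, we also have

$$|\Delta w_{s+1}|\leqslant|\Delta w_s|+C\chi_s\big(h_s|\Delta w_s|+\|\Delta q_s\|_1\big)+C\varepsilon\rho d_s. \tag{21}$$

We claim that

$$\|\Delta q_j\|_1\leqslant C(h_j/\eta+\eta)Y_j+\varepsilon\rho d_j. \tag{22}$$

Call round $s<j$ *recent* if $j-s\leqslant c_0/\varepsilon$, and *old* otherwise. In (14), replace each factor $(\zeta_i-t)^2$ of a recent round by $\max\{|\zeta_i-t|,\eta\}^2$, and call the resulting vector $\hat q$. If no recent root has $|t|\leqslant2\eta$, then $\hat q=q_j$.

Otherwise, consider the first recent MG step with $|t|\leqslant2\eta$. Before it, the partial product has norm at most $2B$, and the step contributes a factor at most $10\eta^2$. It has $|w|\leqslant C\eta$, so by (10) it leaves $S\leqslant2.01$. For small $c_0$, Lemma 2.2(a) keeps $S\leqslant2.1$ up to state $j$. The later roots then satisfy $|t|\leqslant1/3$, so their steps contribute factors less than $1$. The later large steps contribute $1+O(\varepsilon)$ in all. In both cases, $\|\hat q\|_1\leqslant h_j+C\eta^2$.

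Now perturb the recent roots and all the factors $E_i$ in (14). This changes the $i$th entry by at most

$$\hat q_i\big(e^{CY_j/\eta}-1\big)\leqslant C\hat q_iY_j/\eta,$$

which gives the first term of (22). The resulting vector has norm at most $C$. Its entries have the form $\omega_iQ(\zeta_i)^2$, with complex weights to which Lemma 2.3 applies.

Finally, move the old roots one at a time. By Lemma 2.3, moving a root by $\Delta t$ changes $Q$ by at most $K^{10}|\Delta t|\,|Q|_\omega$ in the norm $|\cdot|_\omega$. By (20), the old displacements total at most $Ce^{-2\gamma c_0/\varepsilon}\rho d_j$, which is at most $K^{-12}\rho d_j$ if $\varepsilon_0$ is small. By the Cauchy-Schwarz inequality, the vector changes by at most $CK^{-2}\rho d_j\leqslant\varepsilon\rho d_j$. This proves (22).

Put $R_s=|\Delta w_s|+\sqrt\eta\,Y_s$. By (21) and (22),

$$R_{s+1}\leqslant\big(1+C\sqrt\eta+C\eta^{-3/2}\chi_sh_s\big)R_s+C\varepsilon\rho d_s\qquad(s<j).$$

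Fix $\eta$ so that $C\sqrt\eta\leqslant\gamma/2$. By (13), the product of $r$ consecutive bracketed factors is then at most $Ce^{\gamma r}$ for small $\varepsilon$. Since $R_0=0$, (20) gives

$$R_j\leqslant C\varepsilon\rho\sum_{s<j}e^{\gamma(j-s)}d_s\leqslant C\varepsilon\rho d_j.$$

With (22), this yields $D_j\leqslant C\varepsilon\rho d_j\leqslant\rho d_j$ and closes the induction. □

Keeping the word fixed, we now regard state $m$ as a function of $u_0$.

**Lemma 4.2** *At the starting point of any such orbit, $du_m/du_0\neq0$ and*

$$\Big|\frac{dw_m}{du_m}\Big|+\Big\|\frac{dq_m}{du_m}\Big\|_1\leqslant C\varepsilon,\qquad \Big|\frac d{du_m}\log\Big|\frac{du_0}{du_m}\Big|\Big|\leqslant C. \tag{23}$$

**Proof:** The case $m=0$ is trivial. Otherwise let $\Delta u_m=z$ with $|z|<\rho$, and consider the polydisc $|\Delta u_j|<\rho d_j$, $j<m$. Applied to the perturbed state $j$, round $j$ produces a value of $u$ that we write as $u_{j+1}-\Lambda_j\Delta u_j+\xi_j$. By Lemmas 2.1 and 4.1,

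$$|\xi_j|\leqslant C\big(|\Delta u_j|^2+\varepsilon|\Delta u_j|+D_j\big)\leqslant C(\rho+\varepsilon)\rho d_j.$$

Fix $\rho$ small. The holomorphic map $(\Delta u_j)\mapsto\big((\xi_j-\Delta u_{j+1})/\Lambda_j\big)$ then sends the polydisc into its multiple by $e^{-\gamma/2}$. By the Earle-Hamilton theorem [4], such a map has a unique fixed point, to which its iterates converge. The iterates of $0$ are bounded holomorphic functions of $z$, so the fixed point is holomorphic in $z$. It vanishes at $z=0$.

The fixed point is a complex orbit with the given word, ending at $u_m+z$. Its initial value $\varphi(z)=\tilde u_0$ determines the orbit. So $\varphi$ is injective, and it is a local inverse of $u_0\mapsto u_m$. An injective holomorphic function on $|z|<\rho$ satisfies $|\varphi''(0)|\leqslant4|\varphi'(0)|/\rho$, by Bieberbach's inequality [3]. This is the second estimate. The first follows from Lemma 4.1 at $j=m$ and Cauchy's estimate. □

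A *cylinder* of order $m$ is a nonempty set consisting of all $u_0\in[-2,2]$ whose first $m$ rounds form a given regular word. By (23) and Lemma 2.1, on a cylinder

$$du_{j+1}/du_j=-\Lambda_j+O(\varepsilon)\qquad(j<m). \tag{24}$$

By (5) and (23), the ratio tested at state $m$ has positive derivative with respect to $u_m$. It follows by induction that every cylinder $I$ is an interval, possibly a single point, on which $u_m$ is monotone. Put $W(I)=\sup_I|du_0/du_m|$. From $|u_m|\leqslant U$ and (23),

$$|I|\leqslant2U\,W(I),\qquad W(I)\,|u_m(I)|\leqslant C|I|. \tag{25}$$

**Lemma 4.3** *The sum $Z_m$ of $W(I)$ over all cylinders of order $m\leqslant K/3$ is at most $C$.*

**Proof:** The inequality

$$\frac1{\Lambda(u_*)}+\frac1{\Lambda(-u_*)}=\frac{1-\delta X_*}{1+\delta X_*}+\frac{X_*-\delta}{X_*+\delta}<1$$

is equivalent to $\delta(X_*-1)^2+(3\delta-1)(\delta+1)X_*>0$, which holds under (I). Choose $\pi_L>1/\Lambda(u_*)$ and $\pi_M>1/\Lambda(-u_*)$ with $\pi_L+\pi_M=1$.

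Let $r$ be a large constant, and let $\sigma>0$ be small in terms of $r$. Given a cylinder $I$ of order $m$, let $J$ range over the cylinders of order $m+r$ inside it. For small $\varepsilon$, (24) gives

$$W(J)\leqslant2W(I)\sup_J\prod_{j=m}^{m+r-1}\Lambda_j^{-1}.$$

If $|u_m(I)|\geqslant\sigma$, then $\sum_JW(J)\leqslant2^{r+1}C|I|/\sigma$ by (25).

Suppose instead that $|u_m(I)|<\sigma$. On each cylinder of order $j\in[m,m+r]$ inside $I$, the value $u_j$ varies by at most $C^r\sigma$, which is as small as we wish. Say that such a cylinder *splits* if both types occur on it in round $j$. In that case $u_j$ is close to $u_*$ on all of it.

Let $\pi(J)$ be the product, over the splitting cylinders of orders $m,\dots,m+r-1$ that contain $J$, of $\pi_L$ or $\pi_M$ according to the type that $J$ takes there. Then $\sum_J\pi(J)\leqslant1$. Follow any point of $J$.

- If it takes type L at a split in round $j$, then $\Lambda_j^{-1}\leqslant(1-c)\pi_L$.
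- If it takes type M at a split in round $j$, and $h_j$ is below a suitable constant, then $u_{j+1}$ is close to $-u_*$. So round $j+1$ has type L, involves no split, and has $\Lambda_{j+1}^{-1}\leqslant(1-c)\pi_M$.
- Every other L-round has $\Lambda_j^{-1}\leqslant1-c$.

This accounts for all factors of $\pi(J)$ except those from the last round and from M-rounds with larger $h_j$. By (13), with $\varepsilon r\leqslant1$, there are at most $C$ exceptions. Lemma 3.4(a) now gives

$$\prod_{j=m}^{m+r-1}\Lambda_j^{-1}\leqslant C(1-c)^{r/3}\pi(J),$$

with $c$ and $C$ independent of $r$. Fix $r$ so large that $\sum_JW(J)\leqslant W(I)/2$.

Summing both cases over $I$ gives $Z_{m+r}\leqslant Z_m/2+C$. Since $Z_m\leqslant2^{r+1}$ for $m<r$, the lemma follows. □

**Proof of Theorem 3.1 in case (I):** Suppose that the first $\lfloor K/3\rfloor$ rounds do not form a regular word, and let $m$ be the length of the longest regular prefix. Then $u_0$ lies in a cylinder $J$ of order $m$ whose last $\ell-1$ letters include fewer than $\nu\ell$ letters M.

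Among these letters, at least $\ell-2-2\nu\ell\geqslant\ell/2$ are an L followed by an L. Such a round has $F(u_j)\leqslant u_*+1$, and hence $\Lambda_j\geqslant\Lambda_0$. Let $I\supset J$ be the cylinder of order $m-\ell+1$. Since $(1+O(\varepsilon))^\ell\leqslant C$, (24) and (25) give

$$|J|\leqslant C\Lambda_0^{-\ell/2}W(I).$$

Each $I$ contains at most $e^{H(\nu)\ell}$ such cylinders $J$. Sum over $I$ and $m$, using (17) and Lemma 4.3. The exceptional $u_0\in[-2,2]$ have measure at most $CK\Lambda_0^{-\ell/4}$, which is at most $K^{-2}$ for small $\varepsilon_0$.

Condition on the last three blocks of $g_0$. This fixes $(w_0,q_0)$, and $u_0$ becomes a constant minus the logarithm of a chi-squared variable with $K$ degrees of freedom. Its density is at most $(K/2)^{K/2}e^{-K/2}/\Gamma(K/2)\leqslant\sqrt K$. Thus, except with probability $1/K+K^{-3/2}$, the start is admissible, $|u_0|\leqslant2$, and the word is regular. Lemma 3.5 and (12) give (11). □

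## 5 Concluding remarks and discussions

Under (I) or (II), the linear dependence on the condition number in Theorem 3.1 of [13] cannot be replaced by any smaller power. This remains so if one assumes two tight clusters and asks only for a bound that holds with a fixed positive probability over Gaussian right-hand sides. For $\delta=1/2$, the result covers every $\kappa$ in $(0,2/5)\cup(1/2,2/3)$. The obstacle lies in the rule (2), since a schedule of large and small steps that knows the clusters solves such problems quickly [5].

For $1/(2+\delta)\leqslant\kappa\leqslant1/2$ we have proved only the bound $\Omega(K^{1/3})$ of Theorem 3.3. This range contains the value $\kappa=1/2$ used in most experiments of [13]. At that value quiet M-rounds may follow one another, so our proofs of the drift of $w$ and the expansion in $u$ both fail. Whether (11) holds there is open. We have no lower bound for $\kappa\geqslant1/(1+\delta)$, nor for the adaptive BB method of [13].

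Finally, (11) concerns the first $K/3$ iterations and not the asymptotic convergence factor. The constants produced by the proof are very large, so the theorem does not conflict with the good performance reported in [13] on moderately conditioned problems.
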